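\documentclass[12pt]{amsart}
\usepackage{amssymb,amsmath,amsthm}

\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\theoremstyle{plain}
\newtheorem{proposition}[definition]{Proposition}
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{corollary}[definition]{Corollary}
\newtheorem{lemma}[definition]{Lemma}

\DeclareMathOperator{\Var}{Var}
\newcommand{\E}{\mathbb E}
\newcommand{\X}{\mathcal X}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title[The Largest Testable Window]{The Largest Testable Window for Incremental Dependence in Mixing Finite-Alphabet Sequences}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine how large a window can be if $n$ observations are to reveal whether it carries dependence that no shorter window explains. This includes testing the order of a Markov chain from one trajectory. We consider stationary sequences on a fixed alphabet of $q$ letters, with conditional R\'enyi entropy of order four at least $\eta\log q$ per letter, $0\le\eta<1$, and with a known bound on the mixing time that lies between $(\log n)^5$ and $n^{o(1)}$. The critical window size is
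\[
\Bigl(1+\frac1{6-3\eta}\Bigr)\log_q n .
\]
With any smaller constant, every increment of fixed size is detected by a test that does not use $\eta$. With any larger constant, increments of some fixed size cannot be detected reliably by any test. The constant moves from $7/6$ to $4/3$ as the entropy increases, so it is always possible to test at window sizes where almost all contexts are absent from the sample. When the entropy condition is allowed a fixed additive slack, we also find the exact exponent of the local detection scale for every smaller window of logarithmic size.
\end{abstract}

\maketitle

\section{Introduction}

A standard way to look for structure in a sequence $X_1,\dots,X_n$ is to examine its windows
\[
(X_i,\dots,X_{i+k-1}),\qquad 1\le i\le n-k+1 .
\]
Serial tests \cite{Good53}, tests for the order of a Markov chain \cite{AG,Good55} and approximate entropy \cite{Pincus} all compare what is seen at one window size with what is seen at the next. Building on the spectral theory of \cite{AKM}, Alhakim \cite{A1} isolates the part of a window statistic that is orthogonal to all shorter windows, calls it the incremental component, and proposes to use it for choosing $k$. That work treats fixed windows under an independent null hypothesis, and names scale selection and dependent data as the two directions for further study. The decomposition is extended to Markov chains in \cite{A2}.

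Every rule for choosing the window faces the same statistical limit. Suppose that the dependence at shorter spans is unknown. Up to what size $k$ can the data tell whether the step from $k-1$ to $k$ adds anything, and how small an addition can they detect?

On an alphabet of $q$ letters, the interior of a window, which we call its context, takes $N=q^{k-2}$ values. The classical chi-square theory needs the contexts to be observed many times, which suggests the limit $k\approx\log_qn$. The same scale appears in penalized order estimation \cite{CS,vH,TI}. Much longer memory can be handled in sparse structured models \cite{OT}, but we impose no such structure. Minimax results for testing from one trajectory, such as \cite{DDG,WK}, concern agreement with a given chain.

The closest result is due to Canonne, Diakonikolas, Kane and Stewart \cite{CDKS}. They show that testing whether two binary variables are independent given a third variable with $N$ values, at distance $\eps$, takes
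\begin{equation}\label{E:CDKS}
\Theta\Bigl(\max\bigl\{N^{1/2}\eps^{-2},\ \min\{N^{7/8}\eps^{-1},\,N^{6/7}\eps^{-8/7}\}\bigr\}\Bigr)
\end{equation}
independent samples. Applied to well separated windows of a rapidly mixing sequence, their test reaches $k\approx\frac76\log_qn$. Their lower bound does not transfer. The law of a window must be consistent with stationarity, and a trajectory reveals much more than a list of independent windows.

This paper shows that the answer for sequences depends on their entropy. Assume that the mixing time is subexponential in $k$ and that the conditional R\'enyi entropy of order four is at least $\eta\log q$ per letter. Then the exponent $6/7$ is replaced by
\[
\sigma=\frac{6-3\eta}{7-3\eta}.
\]
For fixed $\eps$ and any $\eta>0$, this improves on \eqref{E:CDKS} by a power of $N$. We prove a lower bound, valid for every function of the trajectory, whose exponent tends to $\sigma$ as $\eps\to0$. It uses Markov chains with mixing time at most $k^4$. The critical window size is therefore $\sigma^{-1}\log_qn$. An exponent that varies with the bias of a source also occurs in \cite{Sk}, for the different problem of learning its transition probabilities. There the required sample size exceeds the number of contexts.

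The following heuristic explains the value of $\sigma$. Write $k\approx\log_qn+j$. In the hardest cases a context is informative only if it occurs four times. If the new dependence is spread evenly over the contexts, about $nq^{-3j}$ of them do so. Other, heavier contexts also occur four times and create noise. The sample, however, shows which prefixes are heavy, up to length about $\log_qn$. A context can be heavy without our knowledge only through its last $j$ letters, and the entropy condition allows at most about $nq^{-3\eta j}$ fourfold repeats of this kind. The signal exceeds the noise when $nq^{-3j}>(nq^{-3\eta j})^{1/2}$, that is, when $(6-3\eta)j<\log_qn$.

The use of fourfold repeats, the matching of three moments, and the masking of light contexts by heavy ones are taken from \cite{CDKS}; masking goes back to \cite{Batu}. We add a stratification of the contexts by their shortest unseen prefix, a mask that is extremal under the entropy condition, and an embedding of the resulting experiment in a stationary, rapidly mixing chain.

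Section 2 describes the testing problem and states the main theorems. Section 3 constructs the test, and Section 4 proves the lower bounds. Section 5 derives the critical window size, the local detection scales and a scale-selection rule. Section 6 discusses what remains open.

\section{The Testing Framework and Its Sample Complexity}

\subsection{Incremental dependence}

Fix $q\ge2$ and let $\X=\mathbb Z/q\mathbb Z$. Let $P$ be the law of a stationary sequence $(X_t)_{t\in\mathbb Z}$ with values in $\X$. We write $P(u)$ for the probability that the word $u$ occurs at a given position, and $P(v\mid u)=P(uv)/P(u)$. Throughout,
\[
k\ge3,\qquad m=k-2,\qquad N=q^m .
\]
A window is written $awb$, with endpoints $a,b\in\X$ and context $w\in\X^m$. The law of a window predicted by the windows of size $k-1$ is
\[
\bar P(awb)=\frac{P(aw)P(wb)}{P(w)},
\]
where $0/0=0$.

\begin{definition}
The \emph{incremental dependence} of $P$ at window size $k$ is
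\[
D_k(P)=\sum_{a,w,b}\bigl|P(awb)-\bar P(awb)\bigr| .
\]
\end{definition}

Thus $D_k(P)=0$ exactly when the endpoints are independent given the context. A Markov chain of order at most $k-1$ has $D_k(P)=0$ exactly when its order is at most $k-2$.

\subsection*{Relation to the incremental subspace and to entropy}

The window laws $P$ and $\bar P$ have the same marginals on the first $k-1$ letters and on the last $k-1$ letters. Hence $f_P=P/\bar P-1$ is orthogonal in $L^2(\bar P)$ to every function of a shorter window. In other words, $f_P$ lies in the incremental subspace of \cite{A1,A2}. If $f^{\mathrm{inc}}$ is the projection of a window function $f$ on that subspace, then
\[
\E_Pf-\E_{\bar P}f=\langle f^{\mathrm{inc}},f_P\rangle_{\bar P},
\qquad D_k(P)=\|f_P\|_{L^1(\bar P)} .
\]
The relative entropy of $P$ with respect to $\bar P$ is the drop in conditional entropy when the conditioning past grows from $k-2$ to $k-1$ letters. So $D_k(P)=0$ also means that two successive approximate entropies of the source agree.

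\subsection{Classes of sources}

Let $\beta(t)$ be the expected total variation distance between the conditional law of $(X_i)_{i\ge t}$ given $(X_i)_{i\le0}$ and its unconditional law. We say that $P$ has mixing time at most $\tau$ if
\begin{equation}\label{E:mix}
\beta(t)\le e^{1-t/\tau}\qquad\text{for all }t\ge1 .
\end{equation}
For $0\le\eta<1$ and $K\ge1$, the entropy condition is
\begin{equation}\label{E:renyi}
\sum_{v\in\X^j}P(v\mid u)^4\le Kq^{-3\eta j}
\qquad\text{whenever }P(u)>0\text{ and }|u|+j\le k .
\end{equation}
It says that the next $j$ letters have R\'enyi entropy of order four at least $\eta j\log q-\frac13\log K$. For $\eta=0$ it is no restriction. Let $\mathcal P_k(\eta,K,\tau)$ be the class of stationary laws satisfying \eqref{E:mix} and \eqref{E:renyi}.

We also consider constraints on each transition. Call a set $\mathcal C$ of probability vectors on $\X$ \emph{admissible} if it is compact, convex, invariant under permutations, and contains all probability vectors sufficiently close to the uniform one. Its entropy $\eta\in[0,1)$ is defined by
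\[
\max_{p\in\mathcal C}\sum_{x\in\X}p(x)^4=q^{-3\eta}.
\]
Let $\mathcal M_k(\mathcal C,\tau)$ be the class of stationary Markov chains of order at most $k-1$ that satisfy \eqref{E:mix} and have all transition vectors in $\mathcal C$. By Lemma~\ref{L:entropy}, it is contained in $\mathcal P_k(\eta,1,\tau)$. One example is the binary constraint of Santha and Vazirani \cite{SV}, which keeps transition probabilities in a symmetric interval around $1/2$. Another is
\[
\mathcal C_\eta=\Bigl\{p:\sum_xp(x)^4\le q^{-3\eta}\Bigr\},
\]
whose entropy is $\eta$.

\subsection{Main results}

For a class $\mathcal P$, consider the hypotheses
\[
H_0:\ P\in\mathcal P,\ D_k(P)=0,
\qquad
H_1:\ P\in\mathcal P,\ D_k(P)\ge\eps .
\]
The \emph{risk} of a possibly randomized test based on $X_1,\dots,X_n$ is the sum of its two worst-case error probabilities. Let $n^*(\mathcal P,\eps)$ be the least $n$ for which some test has risk at most $1/2$. Put
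\[
\sigma=\frac{6-3\eta}{7-3\eta},\qquad
\Psi=\max\Bigl\{\frac{N^{1/2}}{\eps^2},\ \min\Bigl\{\frac{N^{7/8}}{\eps},\ \frac{N^{\sigma}}{\eps^{8(1-\sigma)}}\Bigr\}\Bigr\}.
\]

\begin{theorem}\label{T:main}
Fix $q\ge2$, $\eta\in[0,1)$ and $K\ge q^6$. There are positive constants $C,k_0,\eps_0$ such that, for $k\ge k_0$, $\tau\ge k^4$ and $0<\eps\le\eps_0$,
\[
k^{-C}e^{-C\eps k}\,\Psi\ \le\ n^*\bigl(\mathcal P_k(\eta,K,\tau),\eps\bigr)\ \le\ C\tau k^9\log(\tau/\eps)\,\Psi .
\]
The upper bound holds for every fixed $K\ge1$. The lower bound remains true if the class is restricted to Markov chains of order at most $k-1$.
\end{theorem}

When $\tau$ is polynomial in $k$ and $\eps=O(k^{-1}\log k)$, the two bounds agree up to a power of $\log(N/\eps)$. The next theorem shows that the exponent $\sigma$ persists when every single transition is constrained.

\begin{theorem}\label{T:strict}
Let $\mathcal C$ be admissible, with entropy $\eta$. There are positive constants $C,k_0,\eps_0$ such that, for $k\ge k_0$, $\tau\ge k^4$ and $0<\eps\le\eps_0$,
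\[
k^{-C}e^{-C\eps k}N^\sigma\ \le\ n^*\bigl(\mathcal M_k(\mathcal C,\tau),\eps\bigr)\ \le\ C\tau k^9\log(\tau/\eps)\,\eps^{-2}N^\sigma .
\]
\end{theorem}

In the proofs, constants depend only on $q$, $\eta$, $K$ and $\mathcal C$.

\section{Construction and Analysis of an Adaptive Test}

\subsection{A stratified collision statistic}

The test uses $n\ge3$, $k$, a bound $\tau\ge k$ on the mixing time, and a level $\alpha\in(0,1)$.

Let $\Lambda=k+\lceil\tau(1+2\log n)\rceil$ and $n'=\lfloor n/\Lambda\rfloor$. Extract the $n'$ windows that start at times $1,\Lambda+1,2\Lambda+1,\dots$. Put $\mu=n'/8$ and draw independent Poisson variables $n_1,n_2$ of mean $\mu$. If $n_1+n_2>n'$, accept $H_0$. Otherwise use the first $n_1$ windows as a \emph{training sample} and the next $n_2$ as a \emph{test sample}.

\begin{definition}
The \emph{depth} of a context $w$ is the least $d\in\{1,\dots,m-1\}$ such that no training context begins with $w_1\cdots w_d$. If there is no such $d$, the depth is $m$. The set of contexts of depth $d$ is denoted by $\mathcal G_d$.
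\end{definition}

Let $Y_w$ be the number of test windows with context $w$, and let $r_w=\lfloor Y_w/4\rfloor$. Split the first $4r_w$ of these windows into $2r_w$ consecutive pairs. For fixed letters $a,b$, give a pair with endpoints $(A,B)$ and $(A',B')$ the score
\[
Z=(\mathbf 1_{A=a}-\mathbf 1_{A'=a})(\mathbf 1_{B=b}-\mathbf 1_{B'=b}).
\]
Set $T_w^{ab}=0$ if $r_w=0$, and otherwise
\[
T_w^{ab}=\frac1{r_w}\Bigl(\sum_{i=1}^{r_w}Z_i\Bigr)\Bigl(\sum_{i=r_w+1}^{2r_w}Z_i\Bigr).
\]
Finally, let
\[
T_d^{ab}=\sum_{w\in\mathcal G_d}T_w^{ab},\qquad
V_d=\#\{w\in\mathcal G_d:Y_w\ge4\}.
\]
The test rejects if $T_d^{ab}>(q^2kV_d/\alpha)^{1/2}$ for some $a$, $b$ and $d$. It does not depend on $\eta$, $K$ or $\eps$.

\begin{theorem}\label{T:test}
If $P$ satisfies \eqref{E:mix} and $D_k(P)=0$, the test rejects with probability at most $\alpha+1/n$. If $P\in\mathcal P_k(\eta,K,\tau)$, $D_k(P)\ge\eps$ with $0<\eps\le1$, and
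\begin{equation}\label{E:enough}
n\ge C\tau(k/\alpha)^8\,\Psi\log n
\end{equation}
for a sufficiently large constant $C$, it rejects with probability at least $1-\alpha$.
\end{theorem}

By the usual blocking argument \cite{Yu}, in which the windows are replaced one at a time by independent copies, the joint law of the extracted windows is within $n'\beta(\Lambda-k+1)\le1/n$ of the product law. Also $\Pr(n_1+n_2>n')\le1/\mu$, and this event can only prevent rejection. We may therefore work with two independent Poisson samples of independent windows. The cost is $1/n$ in the level and $1/n+1/\mu$ in the power. In this model the counts $Y_w$ are independent Poisson variables with means
\[
\lambda_w=\mu P(w).
\]

\subsection{The size and the noise of a stratum}

The entropy condition enters only through the next lemma. Write $G_d=\min\{\mu,q^d\}$.

\begin{lemma}\label{L:strata}
If $\mu\ge1$ and \eqref{E:renyi} holds, then for $1\le d\le m$,
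\[
\E|\mathcal G_d|\le q\,G_dq^{m-d},\qquad
\E V_d\le(5K+q)\,G_dq^{-3\eta(m-d)} .
\]
\end{lemma}

\begin{proof}
If $w\in\mathcal G_d$, its prefix of length $d-1$ is empty or begins a training context. The expected number of such prefixes is at most $G_d$, and each has $q^{m-d+1}$ extensions. This proves the first bound. It also proves the second for $d=m$, because $V_m\le|\mathcal G_m|$.

Let $d<m$. A word $u\in\X^d$ begins no training context with probability $e^{-\mu P(u)}$. The two samples are independent and $\Pr(Y_w\ge4)\le\lambda_w^4$, so
\[
\E V_d\le\sum_{u\in\X^d}e^{-\mu P(u)}\bigl(\mu P(u)\bigr)^4\sum_{v\in\X^{m-d}}P(v\mid u)^4 .
\]
Now apply \eqref{E:renyi} and the inequality $x^4e^{-x}\le5\min\{1,x\}$.
\end{proof}

\subsection{Level and power}

\begin{proof}[Proof of Theorem~\ref{T:test}]
For $P(w)>0$, let $\Delta_w^{ab}=(P(awb)-\bar P(awb))/P(w)$. This is the covariance of the two endpoint indicators given the context, so $|\Delta_w^{ab}|\le1$.

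Condition on the training sample and on the counts $Y_w$. The scores are then independent and bounded by $1$, with means $2\Delta_w^{ab}$. For $r_w\ge1$, the statistic $T_w^{ab}$ is a product of two independent variables, each with mean $2\sqrt{r_w}\,\Delta_w^{ab}$ and variance at most $1$. Its variance is therefore at most $1+8r_w(\Delta_w^{ab})^2$. Hence, conditionally,
\begin{equation}\label{E:moments}
\E T_d^{ab}=S:=4\sum_{w\in\mathcal G_d}r_w(\Delta_w^{ab})^2,
\qquad \Var T_d^{ab}\le V_d+2S .
\end{equation}
If $D_k(P)=0$, then $S=0$. Chebyshev's inequality and a union bound over the $q^2m$ triples $(a,b,d)$ give the first assertion.

For the second, \eqref{E:enough} gives $\mu\ge H\Psi$ with $H=C_2(k/\alpha)^8$, where the constant $C_2$ may be taken as large as we wish. In particular, $1/n+1/\mu\le\alpha/4$. Put
\[
M_d=G_dq^{m-d}\le N,\qquad v_d=\max\{1,\,G_dq^{-3\eta(m-d)}\}\le N .
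\]
By Lemma~\ref{L:strata} and Markov's inequality, there is a constant $C_1$, not depending on $C_2$, such that with probability at least $1-\alpha/4$,
\begin{equation}\label{E:good}
|\mathcal G_d|\le C_1(k/\alpha)M_d
\quad\text{and}\quad V_d\le C_1(k/\alpha)v_d\qquad\text{for all }d .
\end{equation}

We claim that, for every $d$,
\begin{equation}\label{E:two}
\mu\eps^2\ge H\sqrt{v_d},\qquad (\mu\eps)^4\ge H M_d^3\sqrt{v_d}.
\end{equation}
The first inequality follows from $\Psi\ge N^{1/2}\eps^{-2}$. For the second, let
\[
F=\min\{\mu,N\}^{1+3\eta}N^{6-3\eta}.
\]
The bound $\mu\ge H\Psi$ implies either $(\mu\eps)^8\ge H^8N^7$ or $\mu^{7-3\eta}\eps^8\ge H^4N^{6-3\eta}$. In both cases $(\mu\eps)^8\ge H^4F$. On the other hand,
\[
M_d^6\,G_dq^{-3\eta(m-d)}=G_d^{1+3\eta}M_d^{6-3\eta}\le F .
\]
Also $M_d^6\le N^6\le F$, because $\mu\ge N^{3/4}$ and $\frac34(1+3\eta)\ge3\eta$. Thus $M_d^6v_d\le F$, which proves \eqref{E:two}.

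Since $\sum_{a,b,w}\lambda_w|\Delta_w^{ab}|=\mu D_k(P)$, we can choose $(a,b,d)$, depending only on $P$ and the training sample, so that
\[
\sum_{w\in\mathcal G_d}\lambda_w|\Delta_w^{ab}|\ge2x,\qquad x=\frac{\mu\eps}{2q^2k}.
\]
Define
\[
\Sigma=\sum_{w\in\mathcal G_d}\min\{\lambda_w,\lambda_w^4\}(\Delta_w^{ab})^2 .
\]
If the contexts with $\lambda_w\ge1$ contribute at least $x$ to the first sum, the Cauchy--Schwarz inequality gives $\Sigma\ge x^2/\mu$. Otherwise the remaining contexts contribute at least $x$. Then $(\Delta_w^{ab})^2\ge(\Delta_w^{ab})^4$ and H\"older's inequality give $\Sigma\ge x^4/|\mathcal G_d|^3$. When the first bound in \eqref{E:good} holds, \eqref{E:two} yields in either case
\[
\Sigma\ge C_3(k/\alpha)\sqrt{v_d},
\]
where $C_3\to\infty$ as $C_2\to\infty$.

Given the training sample, Lemma~\ref{L:poisson} shows that $\E S\ge\Sigma/30$ and $\Var S\le48\Sigma$. For large $C_3$ we thus have $S\ge\Sigma/60$, except with probability at most $\alpha/4$. Suppose that this inequality and \eqref{E:good} hold. For large $C_3$, the rejection threshold is then smaller than $S/2$. By \eqref{E:moments}, the conditional probability that $T_d^{ab}\le S/2$ is at most $4(V_d+2S)/S^2\le\alpha/4$. Adding the four error terms completes the proof.
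\end{proof}

Taking $\alpha=1/5$ and solving \eqref{E:enough} for $n$ gives the upper bound in Theorem~\ref{T:main}. The upper bound in Theorem~\ref{T:strict} follows because $\Psi\le\eps^{-2}N^\sigma$.

\section{Construction of Stationary Chains with Hidden Increments}

We build chains whose trajectories can be generated from independent objects, called packets, by a fixed procedure. It will then be enough to show that two random packet laws are hard to distinguish. Throughout this section $k$ is large.

\subsection{Embedding packets in a chain}

As in finitary coding \cite{KS}, a marker word tells the chain where it is. Let
\[
s=1+\lceil\log_q(6k)\rceil,\qquad M=0^{s-1}1 .
\]
Then $6qk\le q^s\le6q^2k$, and two occurrences of $M$ cannot overlap. Let $h,\ell,j$ be nonnegative integers with
\begin{equation}\label{E:lengths}
h\ge s,\qquad 2h+s\le\frac k{10},\qquad \ell\ge\frac{3k}4,\qquad \ell+j=m-2h-s .
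\end{equation}

\begin{definition}
A \emph{packet} is a random element $(u,g,v,y,z)$ of $\X^\ell\times\X\times\X^j\times\X^h\times\X^h$ generated as follows.
\begin{enumerate}
\item The \emph{key} $u$ is uniform.
\item The \emph{gate} $g$ equals $0$ with probability $\pi_u\in(0,1)$, and is otherwise uniform on the nonzero letters. The packet is \emph{open} if $g=0$.
\item If the packet is not open, all remaining letters are independent and uniform.
\item If it is open, $v$ has a strictly positive law $\nu_u$. Given $u$ and $v$, the pairs $(y_i,z_i)$, $1\le i\le h$, are independent with laws $Q_{u,v,i}$, called \emph{tables}. We require $\frac12\le q^2Q_{u,v,i}\le\frac32$.
\end{enumerate}
A table $Q$ is \emph{$\rho$-dependent} if $\sum_z|Q(z\mid y=0)-Q(z\mid y=1)|\ge\rho$.
\end{definition}

Given a packet law, we write a sequence one letter at a time. Whenever the last $s$ letters form $M$, we abandon the current packet, if any, and draw a new independent one. Let $a_1,\dots,a_h$ be the letters immediately before this marker, and put
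\[
c_i=a_i+y_i,\qquad b_i=c_i+z_i .
\]
We then begin to write the word $u\,g\,v\,c\,b$, whose length is $L=k-1-s$. If we finish it, we write independent uniform letters until the next marker. An uninterrupted passage has the form
\[
a_1\cdots a_h\ \ M\ \ u\ \ g\ \ v\ \ c_1\cdots c_h\ \ b_1\cdots b_h .
\]
By \eqref{E:lengths}, the letters $a_i$ and $b_i$ are the endpoints of a window of size exactly $k$.

\begin{proposition}\label{P:embed}
The construction has the following properties.
\begin{enumerate}
\item[(i)] It defines a Markov chain of order at most $k-1$, with a unique stationary law $P$. If every table is a product measure, the order is at most $k-2$.
\item[(ii)] The law $P$ satisfies \eqref{E:mix} with $\tau=k^4$. A randomized map, which does not depend on the packet law, turns $2n$ independent packets into a word whose law is within $e^{1-n/k^4}$ in total variation of the law of $(X_1,\dots,X_n)$ under $P$.
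\item[(iii)] Let $\mathcal S$ contain at least one third of the keys. Suppose that, for each $u\in\mathcal S$, we have $\pi_u=\bar\pi$, the law $\nu_u$ is uniform, and all tables $Q_{u,v,i}$ are $\rho$-dependent. Then
\[
D_k(P)\ge\frac{\bar\pi\rho h}{144q^3k}.
\]
\end{enumerate}
\end{proposition}

\begin{proof}
(i) While a packet is being written, the marker and the letters after it occupy at most $s+L-1=k-2$ places. The last $k-2$ letters therefore show whether a packet is in progress, and which letters of $u\,g\,v\,c\,b$ have been written. The conditional law of $c_i$ also involves $a_i$, which lies $k-1-h\le k-2$ places back. In an open packet, $b_i-c_i$ has conditional law $Q_{u,v,i}(\,\cdot\mid y=c_i-a_i)$, and here $a_i$ lies $k-1$ places back. For a product table this law does not involve $a_i$. All transition probabilities are positive, so the stationary law is unique.

(ii) Let $J_t$ be the number of letters written up to time $t$ since the last marker ended, truncated at $L$. The next letter is uniform whenever $J_t<\ell$ or $J_t=L$. Call $t$ \emph{free} if $J_t\le\ell-h-s$ or $J_t=L$. After a free time, the next $h+s$ letters are independent and uniform. Note that $\ell-h-s\ge0.65k$.

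Start from an arbitrary past at time $0$, and let $t_0\le k$ be the first time $t\ge0$ with $J_t\in\{0,L\}$. If $t_0\ge0.4k$, then $k$ is free. Suppose that $t_0<0.4k$. The $\ell$ letters after $t_0$ are independent and uniform, so with probability $q^{-s}$ a marker ends at time $t_0+\lceil k/2\rceil$. In that case $k$ is again free. Hence, for every past and every $a\in\X^h$,
\[
\Pr\bigl(X_{k+1}\cdots X_{k+h+s}=aM\mid\text{past}\bigr)\ge q^{-2s}q^{-h}.
\]
After $aM$ has been written, the evolution does not depend on earlier letters. So the law of $(X_t)_{t>k}$ dominates $q^{-2s}$ times a probability measure that does not depend on the past. This is Doeblin's condition in $2k$ steps for the chain formed by the last $k-1$ letters. From any past, the law of $(X_i)_{i\ge t}$ is therefore within
\[
(1-q^{-2s})^{\lfloor t/(2k)\rfloor}\le e^{1-t/k^4}
\]
of the stationary law, since $2kq^{2s}\le72q^4k^3\le k^4$. This proves \eqref{E:mix}. To obtain the map, start from the all-zero past, write $2n$ letters, and keep the last $n$. At most $2n$ packets are used.

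(iii) Under $P$, the probability that $J_t=e$ is nonincreasing in $e$ for $0\le e<L$, because $J_t=e$ implies $J_{t-1}=e-1$ when $0<e<L$. A given time is thus free with probability at least $1/2$, and
\begin{equation}\label{E:aM}
P(aM)\ge\tfrac12q^{-h-s}\qquad\text{for every }a\in\X^h .
\end{equation}

Let $\widetilde P$ be the law of an uninterrupted passage in which $a,u,v$ are independent and uniform, $g=0$, and the pairs $(y_i,z_i)$ are drawn from the tables. Given $u$ and $v$, the triples $(a_i,c_i,b_i)$ are independent, and each $c_i$ and each $b_i$ is uniform. As $s\le h$, a stretch of $s$ letters never contains both $c_i$ and $b_i$. Any $s$ consecutive letters of $u\,0\,v\,c\,b$ are therefore independent and uniform, apart from the gate. They form $M$ with probability at most $q^{1-s}\le1/(6k)$.

For $1\le i\le h$, let $\mathcal W_i$ be the set of contexts
\[
w=a_{i+1}\cdots a_h\ M\ u\ 0\ v\ c_1\cdots c_h\ b_1\cdots b_{i-1}
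\]
with $u\in\mathcal S$ and with no marker after the displayed one. A union bound gives $\widetilde P(\mathcal W_i)\ge\frac13-\frac16=\frac16$. The sets $\mathcal W_i$ are disjoint, since the position of the last marker determines $i$.

Let $w\in\mathcal W_i$. We apply \eqref{E:aM} and sum over $a_1,\dots,a_{i-1}$ to get
\[
P(a_iw)\ge\tfrac12q^{-s}\bar\pi\,\widetilde P(a_iw)\ge\tfrac14q^{-s-1}\bar\pi\,\widetilde P(w).
\]
The second inequality holds because, under $\widetilde P$, the conditional probability of $a_i$ given $w$ is $\sum_zQ_{u,v,i}(c_i-a_i,z)\ge1/(2q)$. The transition vectors $P(\,\cdot\mid a_iw)$ for $a_i=c_i$ and for $a_i=c_i-1$ are at $\ell^1$ distance at least $\rho$. Since
\[
D_k(P)=\sum_{w}\sum_{x\in\X}P(xw)\,\bigl\|P(\,\cdot\mid xw)-P(\,\cdot\mid w)\bigr\|_1,
\]
the triangle inequality shows that $w$ contributes at least $\frac14q^{-s-1}\bar\pi\rho\,\widetilde P(w)$. Summing over $w$ and $i$, and using $q^s\le6q^2k$, gives the result.
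\end{proof}

\subsection{An extremal mask}

Let $\mathcal C$ be admissible with entropy $\eta$, and choose $p\in\mathcal C$ with $\sum_xp(x)^4=q^{-3\eta}$. Fix a small constant $\delta\in(0,1/4]$. Let $\phi=\mathbf 1_{\{0\}}-\mathbf 1_{\{1\}}$, and consider the tables
\[
Q(y,z)=q^{-2}\bigl(1+\zeta_1\phi(y)+\zeta_2\phi(z)\bigr).
\]
A random table is of \emph{type $0$} if $(\zeta_1,\zeta_2)$ is uniform on the four points $(\pm\sqrt2\,\delta,0)$, $(0,\pm\sqrt2\,\delta)$. It is of \emph{type $1$} if $(\zeta_1,\zeta_2)$ is uniform on the four points $(\pm\delta,\pm\delta)$.

The two types have the same moments up to total degree three. Indeed, in both cases monomials with an odd exponent have mean zero and $\E\zeta_1^2=\E\zeta_2^2=\delta^2$. Tables of type $0$ are product measures. Tables of type $1$ are $(4\delta^2/q)$-dependent, as one sees from
\[
Q(z\mid y)=\frac1q\Bigl(1+\frac{\zeta_2\phi(z)}{1+\zeta_1\phi(y)}\Bigr).
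\]

Given $\pi,\theta\in(0,1]$, we define priors $\Pi_0$ and $\Pi_1$ on packet laws. All the choices below are independent. Under $\Pi_\iota$, each key is a \emph{signal key} or a \emph{mask key}, with equal probabilities.
\begin{itemize}
\item A signal key has $\pi_u=\pi\theta/q$, a uniform law $\nu_u$, and tables of type $\iota$.
\item A mask key has $\pi_u=\pi/q$, tables of type $0$, and
\[
\nu_u(v)=\frac12q^{-j}+\frac12\prod_{i=1}^jp(v_i-\xi_i),
\]
where $\xi=\xi(u)$ is uniform on $\X^j$.
\end{itemize}
Write $U=q^\ell$ for the number of keys, and let $B=36^h$.

\begin{lemma}\label{L:mask}
Suppose that
\begin{equation}\label{E:balance}
U\theta^8\le q^{(6-3\eta)j}\qquad\text{and}\qquad n\le\frac{U}{2\pi B}.
\end{equation}
Then the relative entropy of the mixture law of $2n$ packets under $\Pi_1$, with respect to that under $\Pi_0$, is at most $1/8$.
\end{lemma}

\begin{proof}
Generate each gate in two stages. With probability $\pi$ the packet is a \emph{candidate}. A candidate is open with probability $\theta/q$ for a signal key and $1/q$ for a mask key. Other packets are never open. We reveal which packets are candidates, which can only increase the relative entropy.

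The keys, the set of candidates and the other packets have a law that does not depend on the packet law. Given these data, the candidates belonging to different keys are independent under each mixture. It therefore suffices to study one key with $r$ candidates.

With respect to the uniform measure, the remaining coordinates of these candidates have the mixture density
\[
f_\iota=\tfrac12\,\Gamma A_\iota+\tfrac12\,WA_0 .
\]
Here $\Gamma$ is the product of a factor $\theta$ for each open candidate and a factor $(q-\theta)/(q-1)\le2$ for each other candidate. The factor $A_\iota$ is the mean, over tables of type $\iota$, of
\[
\prod_{\text{open candidates}}\ \prod_{i=1}^hq^2Q_{u,v,i}(y_i,z_i),
\]
so that $2^{-hr}\le A_\iota\le(3/2)^{hr}$. Finally,
\[
W=\E_\xi\prod_{\text{open candidates}}\Bigl(\frac12+\frac12q^j\prod_{i=1}^jp(v_i-\xi_i)\Bigr).
\]

The tables are independent and their first three moments match. Hence $A_1=A_0$ unless some four open candidates have the same $v$. This event has uniform measure at most $\binom r4q^{-3j}$, and on it $\Gamma\le\theta^42^r$. To bound $W$ on this event, keep the second summand for those four candidates and the first summand for the others. We obtain
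\[
W\ge2^{-r}q^{4j}\Bigl(\frac1q\sum_xp(x)^4\Bigr)^j=2^{-r}q^{3(1-\eta)j}.
\]
Relative entropy is bounded by the chi-square divergence, and
\begin{align*}
\int\frac{(f_1-f_0)^2}{f_0}
\le\int\frac{\Gamma^2(A_1-A_0)^2}{WA_0}
&\le\binom r4\theta^8q^{-(6-3\eta)j}\,8^r(9/2)^{hr}\\
&\le\binom r4\theta^8q^{-(6-3\eta)j}B^r .
\end{align*}

The number $R$ of candidates with a given key is binomial with parameters $2n$ and $\pi/U$. With $x=2n\pi B/U\le1$,
\[
\E\Bigl[\binom R4B^R\Bigr]
=\binom{2n}4\Bigl(\frac{\pi B}U\Bigr)^4\Bigl(1+\frac{\pi(B-1)}U\Bigr)^{2n-4}
\le\frac{x^4e^x}{24}\le\frac18 .
\]
Summing over the $U$ keys and using \eqref{E:balance} proves the lemma.
\end{proof}

The term $N^{1/2}\eps^{-2}$ comes from a simpler pair of priors, of the kind used in \cite{Pan}. Take $j=0$ and $\pi_u=1/q$ for all $u$. Under $\Pi_0'$ every table is uniform. Under $\Pi_1'$ the tables are
\[
q^{-2}\bigl(1\pm\theta\delta^2\phi(y)\phi(z)\bigr),
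\]
with independent fair signs. These tables are $(4\theta\delta^2/q)$-dependent.

\begin{lemma}\label{L:signs}
If $n\le(U/h)^{1/2}/(6\theta^2)$, the conclusion of Lemma~\ref{L:mask} holds for $\Pi_1'$ and $\Pi_0'$.
\end{lemma}

\begin{proof}
Condition on the keys and gates. For a table that is sampled $r$ times, one plus the chi-square divergence equals
\[
\tfrac12\bigl((1+x)^r+(1-x)^r\bigr)\le e^{r^2x^2/2},\qquad x=(2\theta\delta^2/q)^2\le\theta^2 .
\]
The left side is $1$ for $r\le1$. The relative entropy for this table is therefore at most $r(r-1)\theta^4$. There are $Uh$ tables, and the mean of $r(r-1)$ is at most $(2n/U)^2$. The total is at most $4h\theta^4n^2/U\le1/9$.
\end{proof}

\subsection{Proof of the lower bounds}

For Theorem~\ref{T:main} we take $\mathcal C=\mathcal C_\eta$. For Theorem~\ref{T:strict} we take the given $\mathcal C$.

\smallskip
\noindent\emph{Membership in the class.}
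Every transition vector other than at a gate is either a convex combination of the uniform vector and a shift of $p$, or is within $O(\delta)$ of the uniform vector. Fix $\delta$ so small that all these vectors lie in $\mathcal C$. Two gates are more than $\ell>k/2$ places apart, so any $k$ consecutive transitions include at most two gates. By Lemma~\ref{L:entropy} and Proposition~\ref{P:embed}(ii), all our chains belong to $\mathcal P_k(\eta,q^6,k^4)$. If $\pi=\theta=1$, the gates are uniform and the chains belong to $\mathcal M_k(\mathcal C,k^4)$.

\smallskip
\noindent\emph{Separation.}
Put
\[
\delta_0=\frac{\delta^2}{36q^5},\qquad \eps_0=\frac{\delta_0}{30},\qquad
h=\max\Bigl\{s,\Bigl\lceil\frac{\eps k}{\delta_0}\Bigr\rceil\Bigr\},\qquad
\bar\eps=\frac{\eps k}{\delta_0h}\le1 .
\]
The first two conditions in \eqref{E:lengths} hold for large $k$. Under $\Pi_0$ and $\Pi_0'$ we have $D_k=0$, by Proposition~\ref{P:embed}(i). Under $\Pi_1$, at least one third of the keys are signal keys with probability tending to $1$ as $k\to\infty$. On that event, Proposition~\ref{P:embed}(iii) gives $D_k\ge\delta_0\pi\theta h/k$, which is at least $\eps$ if $\pi\theta\ge\bar\eps$. In the same way, $D_k\ge\eps$ under $\Pi_1'$ if $\theta=\bar\eps$.

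\smallskip
\noindent\emph{Indistinguishability.}
Suppose that $n\ge k^5$ and that Lemma~\ref{L:mask} or Lemma~\ref{L:signs} applies. By Pinsker's inequality, the two mixture laws of the packets are within $1/4$ in total variation. By Proposition~\ref{P:embed}(ii), the two mixture laws of the trajectory are within $1/4+2e^{1-k}$. For large $k$, every test then has risk greater than $1/2$. The same is true for shorter samples, so $n^*>n$. The condition $n\ge k^5$ costs at most a polynomial factor in $k$, since $n^*\ge1$.

\smallskip
\noindent\emph{Choice of parameters.}
Let $\bar N=Nq^{-2h-s}=Uq^j$. In each case below, $\ell\ge\frac67(m-2h-s)-1\ge3k/4$ for large $k$, so \eqref{E:lengths} holds.

(a) If $\bar\eps>\bar N^{-1/8}$, take $\pi=1$ and $\theta=\bar\eps$. Let $\ell$ be the largest integer with
\[
q^\ell\le\bar N^\sigma\theta^{-8(1-\sigma)} .
\]
The right side lies between $\bar N^\sigma$ and $\bar N$. Raising the inequality to the power $7-3\eta$ gives the first condition in \eqref{E:balance}. So Lemma~\ref{L:mask} applies for all $n\le\bar N^\sigma\bar\eps^{\,-8(1-\sigma)}/(2qB)$.

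(b) If $\bar\eps\le\bar N^{-1/8}$, take $j=0$, $\theta=\bar N^{-1/8}$ and $\pi=\bar\eps/\theta$. Lemma~\ref{L:mask} applies for all $n\le\bar N^{7/8}/(2B\bar\eps)$.

(c) For any $\bar\eps$, take $j=0$ and $\theta=\bar\eps$. Lemma~\ref{L:signs} applies for all $n\le(\bar N/h)^{1/2}/(6\bar\eps^{\,2})$.

Since $h=O(\log k+\eps k)$, each of $B$, $h$, $N/\bar N$ and $\bar\eps/\eps$ is at most $k^Ce^{C\eps k}$. Cases (a) and (b) give the minimum in the definition of $\Psi$, and case (c) gives the other term. This proves Theorem~\ref{T:main}.

For Theorem~\ref{T:strict}, take $\pi=\theta=1$ and choose $\ell$ as in (a). Lemma~\ref{L:mask} then applies for all $n\le\bar N^\sigma/(2qB)$, which gives the stated bound. \qed

\section{Applications: Choosing the Window Size}

In this section $q$, $\eta\in[0,1)$ and $K\ge1$ are fixed, $n\to\infty$, and
\[
\frac{k_n}{\log_qn}\to\kappa\in(0,\infty),\qquad
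(\log n)^5\le\tau_n=n^{o(1)} .
\]
Thus $N=n^{\kappa+o(1)}$. We use the test of Section 3 with $\alpha=(\log n)^{-2}$, and we write
\[
\kappa^*=\frac1\sigma=1+\frac1{6-3\eta}.
\]

\subsection{The critical window}

\begin{corollary}\label{C:window}
Consider the class $\mathcal P_{k_n}(\eta,K,\tau_n)$, or the class $\mathcal M_{k_n}(\mathcal C,\tau_n)$ for a fixed admissible $\mathcal C$ with entropy $\eta$. If $\kappa<\kappa^*$, the risk of the test tends to zero for every fixed $\eps>0$. If $\kappa>\kappa^*$, there is a fixed $\eps>0$ for which every test has risk greater than $1/2$ for all large $n$.
\end{corollary}

\begin{proof}
We may assume that $\eps\le1$. If $\kappa\sigma<1$, then \eqref{E:enough} holds for large $n$, and Theorem~\ref{T:test} applies. If $\kappa\sigma>1$, the lower bound of Theorem~\ref{T:strict} equals $n^{\kappa(\sigma-C\eps/\log q)+o(1)}$, which exceeds $n$ when $\eps$ is small. This also covers the first class, which contains $\mathcal M_{k_n}(\mathcal C_\eta,\tau_n)$.
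\end{proof}

For example, for binary chains with mixing time at most $\tau_n$ and transition probabilities in $[\vartheta,1-\vartheta]$, where $0\le\vartheta<1/2$,
\[
\kappa^*=1+\frac1{6+\log_2\bigl(\vartheta^4+(1-\vartheta)^4\bigr)} .
\]
This equals $7/6$ at $\vartheta=0$, is about $1.229$ at $\vartheta=1/4$, and tends to $4/3$ as $\vartheta\to1/2$.

\subsection{Local detection scales}

Particular window statistics were observed in \cite{A1} to have nonclassical detection scales. For growing windows, the optimal scale is itself nonclassical. Define
\[
\gamma^*(\kappa)=
\begin{cases}
\frac12-\frac\kappa4, & 0<\kappa\le\frac45,\\[4pt]
1-\frac{7\kappa}8, & \frac45\le\kappa\le1,\\[4pt]
\frac18\bigl(1-(6-3\eta)(\kappa-1)\bigr), & 1\le\kappa<\kappa^* .
\end{cases}
\]

\begin{corollary}
Let $K\ge q^6$, $\kappa<\kappa^*$ and $\eps_n=n^{-\gamma}$ with $\gamma>0$. Over the class $\mathcal P_{k_n}(\eta,K,\tau_n)$, the risk of the test tends to zero if $\gamma<\gamma^*(\kappa)$. If $\gamma>\gamma^*(\kappa)$, every test has risk greater than $1/2$ for all large $n$.
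\end{corollary}

\begin{proof}
The factors multiplying $\Psi$ in \eqref{E:enough} and in Theorem~\ref{T:main} are $n^{o(1)}$. The exponent of $n$ in $\Psi$ is strictly increasing in $\gamma$, and it equals $1$ at
\[
\gamma=\min\Bigl\{\frac12-\frac\kappa4,\ \max\Bigl\{1-\frac{7\kappa}8,\ \frac{1-(6-3\eta)(\kappa-1)}8\Bigr\}\Bigr\}=\gamma^*(\kappa).\qedhere
\]
\end{proof}

Thus the entropy affects this exponent exactly when $\kappa>1$, that is, when the contexts outnumber the observations by a power of $n$.

\subsection{A scale-selection rule}

Call a selected window size $\hat k\in\{2,\dots,k_n\}$ \emph{$\eps$-correct} if it satisfies two conditions. First, $\hat k=2$ or $D_{\hat k}(P)>0$. Second, $D_k(P)<\eps$ for all $k$ with $\hat k<k\le k_n$. For a Markov chain of exact order $r$, with $2\le r<k_n$ and $D_{r+1}(P)\ge\eps$, this means that $\hat k=r+1$.

\begin{corollary}
Consider either class in Corollary~\ref{C:window}. Let $\hat k$ be the largest $k\in\{3,\dots,k_n\}$ at which the test rejects, or $2$ if there is none. If $\kappa<\kappa^*$, then for every fixed $\eps>0$ this choice is $\eps$-correct with probability tending to $1$, uniformly over the class. If $\kappa>\kappa^*$, no selection rule has this property.
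\end{corollary}

\begin{proof}
Let $\kappa<\kappa^*$. For large $n$, conditions \eqref{E:renyi} and \eqref{E:enough} hold at $k_n$, and hence at every smaller window size. By Theorem~\ref{T:test}, the probability that any of the tests errs is at most $k_n(\alpha+1/n)\to0$. Conversely, given any rule with the stated property, the test that rejects when $\hat k=k_n$ has vanishing risk for every fixed $\eps$. Corollary~\ref{C:window} excludes this when $\kappa>\kappa^*$.
\end{proof}

\section{Concluding Remarks}

For rapidly mixing sequences on a fixed alphabet, incremental dependence can be detected at windows longer than $\log_qn$ by a constant factor, and the R\'enyi entropy of order four determines that factor. The test uses disjoint windows, while the lower bounds apply to the whole trajectory. Overlapping the windows therefore cannot improve the critical constant or the exponents of Section 5. It may improve the polynomial factors in $k$, which we have not optimized and which matter at practical sample sizes.

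Two questions remain. The first concerns a fixed $\eps$, for which the exponents in our upper and lower bounds differ by $O(\eps)$. This is why the $\eps$ in the second half of Corollary~\ref{C:window} depends on $\kappa$. We do not know whether one value of $\eps$ serves for all $\kappa>\kappa^*$. The second concerns mixing. Our test needs an upper bound on the mixing time under both hypotheses. It would be useful to attain the same exponent with a test that keeps its level for every Markov chain of order $k-2$.

\appendix
\section{Two elementary estimates}

\begin{lemma}\label{L:entropy}
Let $P$ be a stationary Markov chain of finite order. Suppose that, along every path, at most $e$ of any $k$ consecutive transition vectors lie outside $\mathcal C_\eta$. Then \eqref{E:renyi} holds with $K=q^{3e}$.
\end{lemma}

\begin{proof}
Fix the entire past and let $j\le k$. For $v\in\X^j$, let $p_i$ be the transition vector in force after $v_1\cdots v_{i-1}$. Summing successively over $v_j,\dots,v_1$ gives
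\[
\sum_v\prod_{i=1}^j\frac{p_i(v_i)^4}{\|p_i\|_4^4}=1 .
\]
For every $v$ we have $\prod_i\|p_i\|_4^4\le q^{3e}q^{-3\eta j}$. Hence $\sum_vP(v\mid\text{past})^4\le q^{3e}q^{-3\eta j}$. Now average over the pasts that end in $u$ and apply Jensen's inequality.
\end{proof}

\begin{lemma}\label{L:poisson}
Let $Y$ be Poisson with mean $\lambda$, and let $r=\lfloor Y/4\rfloor$. Then $\Pr(Y\ge4)\le\lambda^4$, and
\[
\E r\ge\tfrac1{120}\min\{\lambda,\lambda^4\},\qquad \Var r\le3\min\{\lambda,\lambda^4\}.
\]
\end{lemma}

\begin{proof}
We have $\mathbf 1_{Y\ge4}\le r^2\le\binom Y4$ and $\E\binom Y4=\lambda^4/24$. This gives the probability bound, and the variance bound for $\lambda\le1$. For $\lambda\ge1$,
\[
\Var r\le\E(r-\lambda/4)^2\le\lambda/8+2\le3\lambda .
\]
Finally, $r\ge\frac17Y\mathbf 1_{Y\ge4}$, so $\E r\ge\frac17\lambda\Pr(Y\ge3)$. The last probability is increasing in $\lambda$, and it is at least $\lambda^3/17$ for $\lambda\le1$.
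\end{proof}

\end{document}
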